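\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Conditions}

\title{Conservativity off countable sets and generic semismoothness are equivalent for Lipschitz maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy proved that conservative, semismooth, and stratified derivatives coincide for semialgebraic maps. We find a form of this equivalence that needs no semialgebraicity. A generalized Jacobian of an arbitrary locally Lipschitz map obeys the chain rule at all but countably many times along each $C^1$ curve if and only if each nonempty closed set contains a point of relative semismoothness. Both properties hold exactly when the Jacobian is correct on the tangent spaces of a partition into rectifiable strata. The first equivalence extends to nonlinear set-valued derivatives, and it yields the semialgebraic theorem with only the derivative assumed semialgebraic. We also characterize the usual almost-everywhere conservativity: it is what one obtains by taking bounded pointwise limits of semismooth derivatives.
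\end{abstract}

\section{Introduction}
A nonsmooth algorithm accesses a locally Lipschitz map $F\colon\R^n\to\R^m$ through a substitute for its derivative. Typically this is a \emph{generalized Jacobian}, by which we mean a locally bounded map $J\colon\R^n\rightrightarrows\R^{m\times n}$ with closed graph and nonempty values. Convergence proofs tie $J$ to $F$ in one of two ways.

\paragraph{Conservativity.}
Following Bolte and Pauwels \cite{BP}, one calls $J$ conservative if every absolutely continuous curve $\gamma$ satisfies
\begin{equation}\label{eq:introchain}
J(\gamma(t))\dot\gamma(t)=\{(F\circ\gamma)'(t)\}
\end{equation}
for almost every $t$. This property drives the analysis of subgradient methods and of automatic differentiation.

\paragraph{Semismoothness.}
Newton methods rest on an estimate going back to Mifflin \cite{Mif}, Norkin \cite{Nor}, and Qi and Sun \cite{QS}. One calls $J$ semismooth if at every point $x$,
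\begin{equation}\label{eq:introsemi}
\sup_{A\in J(y)}\|F(y)-F(x)-A(y-x)\|=o(\|y-x\|)\qquad\text{as }y\to x.
\end{equation}

\bigskip
Davis and Drusvyatskiy \cite{DD}, building on Lewis and Tian \cite{LT}, showed that the two properties are equivalent when $F$ and $J$ are semialgebraic, or definable in an o-minimal structure. Both then say that $J(x)u=\{F'(x,u)\}$ on the tangent spaces of a finite partition into manifolds.

Without definability, the known results go in one direction. Bolte, Le, and Pauwels \cite{BLP} proved that semismoothness implies conservativity and that the converse fails. Gfrerer and Outrata \cite{GO} proved that semismooth derivatives agree with the Jacobian almost everywhere. Traor\'e \cite{Tra} showed that even a piecewise smooth function may have conservative fields that are not semismooth, and may admit no Whitney stratification. For Clarke regular functions, Zaj\'\i\v{c}ek \cite{Zaj} covered the singular sets of the subdifferential by countably many Lipschitz surfaces.

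We show that the full three-way equivalence survives for arbitrary maps, once the exceptional sets are chosen correctly.

\begin{theorem}[Informal]\label{thm:intro}
For any locally Lipschitz map $F$ and generalized Jacobian $J$, the following are equivalent.
\begin{enumerate}
\item Along each $C^1$ curve, \eqref{eq:introchain} holds for all but countably many $t$.
\item Each nonempty closed set $K$ contains a point $x$ at which \eqref{eq:introsemi} holds as $y\to x$ within $K$.
\item There is a partition of $\R^n$ into finitely many rectifiable strata $M$ such that
$$J(x)u=\{F'(x,u)\}\qquad\forall x\in M,\ u\in T_M(x).$$
\end{enumerate}
\end{theorem}

The precise result, Theorem~\ref{thm:main}, treats the nonlinear derivatives $D(x,u)$ considered in \cite{DD}. Its conditions differ from the classical ones, as they must (Section~\ref{sec:sharp}). They reduce to the classical ones when $D$ is semialgebraic, and we thereby obtain the equivalence of \cite{DD} without assuming that $F$ is semialgebraic (Corollary~\ref{cor:sa}). The countable form of the chain rule holds for semismooth derivatives, for subdifferentials of Clarke regular functions, and for everything that automatic differentiation builds from these (Corollary~\ref{cor:ad}).

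A second result accounts for the remaining conservative Jacobians. Theorem~\ref{thm:limit} shows that $J$ is conservative in the almost-everywhere sense exactly when it is generated by bounded pointwise limits of semismooth derivatives, or even of Jacobians of polynomial maps. Schechtman \cite{Sch} showed that limits of gradients of definable, uniformly Lipschitz families are conservative. Our statement uses pointwise rather than graphical limits, needs no definability, and includes a converse.

The main idea is to replace cell decomposition by the open graph dichotomy of descriptive set theory. Either $\R^n$ splits into countably many pieces on which the derivative predicts all increments accurately, or there is a Cantor set on which it mispredicts every increment. A $C^1$ curve through that Cantor set then violates the chain rule uncountably often.

\section{Notation and preliminaries}
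This section gathers the tools that take the place of semialgebraic geometry. Apart from the notion of a stratum they are known, and we include the short proofs.

\subsection{Variational analysis}
We write $d_H$ for the Hausdorff distance between nonempty bounded sets, so that $d_H(\{a\},Y)=\sup_{y\in Y}\|a-y\|$. Manifolds are embedded and have no boundary. Let $F$ be locally Lipschitz, and let $F'(x,u)$ denote its one-sided directional derivative. An equation involving $F'(x,u)$ is understood to assert its existence. Whenever it exists,
\begin{equation}\label{eq:had}
F'(x,u)=\lim_{t\searrow0,\ u'\to u}\frac{F(x+tu')-F(x)}{t}.
\end{equation}
If $F$ is directionally differentiable, then $F'(x,\cdot)$ is Lipschitz and, by \cite{Sha},
\begin{equation}\label{eq:bdiff}
F(x+h)=F(x)+F'(x,h)+o(\|h\|).
\end{equation}
For locally Lipschitz $f\colon\R^n\to\R$ with Clarke subdifferential $\partial_Cf$, the set $\langle\partial_Cf(x),u\rangle$ is the interval between the lower and upper limits of the quotient below \cite{Cla}. Hence
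\begin{equation}\label{eq:clarke}
\langle\partial_Cf(x),u\rangle=\{w\}\quad\Longleftrightarrow\quad\lim_{y\to x,\ t\searrow0}\frac{f(y+tu)-f(y)}{t}=w.
\end{equation}

\begin{lemma}[Corners]\label{lem:corner}
Let $F$ be locally Lipschitz and let $\gamma$ be a curve. For all but countably many $t$ at which $\dot\gamma(t)$ and $F'(\gamma(t),\pm\dot\gamma(t))$ exist, we have
$$(F\circ\gamma)'(t)=F'(\gamma(t),\dot\gamma(t))=-F'(\gamma(t),-\dot\gamma(t)).$$
\end{lemma}
\begin{proof}
By \eqref{eq:had}, the last two expressions are the right and left derivatives of $F\circ\gamma$. If they differ, then $t$ is a strict local extremum of $s\mapsto F_i(\gamma(s))-qs$ for some $i$ and some rational $q$. A function has only countably many strict local extrema.
\end{proof}

\subsection{Rectifiable sets}
A set is \emph{countably $k$-rectifiable} if it is covered by countably many Lipschitz images of subsets of $\R^k$. No null set is discarded, and for $k=0$ the term means countable. The next lemma is a classical fact about contingent cones; see \cite[Chapter IX]{Saks}.

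\begin{lemma}[Contingents]\label{lem:cont}
Let $X\subset\R^k$ with $k\geq1$. Every $a\in X$ outside a countably $(k-1)$-rectifiable set has the following property: for each $h\in\R^k$ there are $t_l\searrow0$ and $h_l\to h$ with $a+t_lh_l\in X$.
\end{lemma}
\begin{proof}
Suppose the property fails at $a$. Then there are an integer $j\ge1$ and a vector $e$ from a fixed countable dense subset of the sphere such that $\langle b-a,e\rangle\leq(1-1/j)\|b-a\|$ for all $b\in X$ with $\|b-a\|<1/j$. For fixed $(e,j)$, split these points $a$ into countably many sets of diameter less than $1/j$. Any two points of one such set satisfy $|\langle b-a,e\rangle|\leq(1-1/j)\|b-a\|$. The projection of that set to $e^\perp$ therefore has a Lipschitz inverse.
\end{proof}

A \emph{stratum of dimension $k$} is a Borel set $M\subset\R^n$, equipped with $k$-dimensional subspaces $T_M(x)$ for $x\in M$, such that for every $\epsilon>0$ the set $M$ is a countable union of sets $S$ satisfying
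\begin{equation}\label{eq:stratum}
\dist(y-x,T_M(x))\leq\epsilon\|y-x\|\qquad\forall x,y\in S.
\end{equation}
We put $N_M(x)=T_M(x)^\perp$. A $C^1$ manifold with its usual tangent spaces is a stratum. A \emph{rectifiable partition} is a partition of $\R^n$ into finitely many strata.

\begin{lemma}[Strata]\label{lem:strata}
Let $M$ be a stratum of dimension $k$.
\begin{enumerate}
\item For each $\eta>0$, the set $M$ is covered by countably many graphs of $\eta$-Lipschitz maps $V\to V^\perp$, with $V$ ranging over $k$-dimensional subspaces.
\item For any curve $\gamma$, we have $\dot\gamma(t)\in T_M(\gamma(t))$ for all but countably many $t$ such that $\gamma(t)\in M$ and $\dot\gamma(t)$ exists.
\end{enumerate}
\end{lemma}
\begin{proof}
Split each $S$ in \eqref{eq:stratum} into finitely many parts, on each of which the orthogonal projector onto $T_M(x)$ is within $\epsilon$ of the projector onto a fixed $V$. On each part, $\dist(y-x,V)\leq2\epsilon\|y-x\|$. For small $\epsilon$, Kirszbraun's theorem gives the first claim.

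For the second, take the covers for $\epsilon=1,\frac12,\frac13,\dots$ and discard the countably many isolated points of the sets $\gamma^{-1}(S)$. At a remaining time $t$, passing to the limit in \eqref{eq:stratum} gives $\dist(\dot\gamma(t),T_M(\gamma(t)))\leq\|\dot\gamma(t)\|/j$ for every $j$.
\end{proof}

\subsection{Descriptive set theory}
Our reference is \cite{Kec}. A \emph{Cantor set} is a homeomorphic copy of $\{0,1\}^{\mathbf N}$. The following theorem is due to Feng \cite{Feng}. It is the Borel case of Todor\v{c}evi\'c's open coloring axiom.

\begin{theorem}[Open graph dichotomy]\label{thm:ogd}
Let $B\subset\R^n$ be Borel, and let $R$ be a symmetric, relatively open subset of $\{(x,y)\in B\times B:x\neq y\}$. Call $S\subset B$ \emph{free} if $S\times S$ misses $R$. Then either $B$ is a countable union of free Borel sets, or $B$ contains a Cantor set $K$ with $(x,y)\in R$ for all distinct $x,y\in K$.
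\end{theorem}
\begin{proof}
The closure in $B$ of a free set is free and Borel, so we may ignore measurability. Write $B=f(P)$ with $f$ continuous and $P$ a complete separable metric space. Let $W$ be the union of all open $U\subset P$ for which $f(U)$ is covered by countably many free sets. By the Lindel\"of property, $f(W)$ is so covered. We may therefore assume that $C=P\setminus W$ is nonempty.

If $U$ is open and meets $C$, then $f(U\cap C)$ is not free, since otherwise $U\subset W$. Thus every nonempty relatively open subset of $C$ contains the closures of two others, $V_0$ and $V_1$, of arbitrarily small diameter and with $f(V_0)\times f(V_1)\subset R$. Iterating produces a Cantor set in $C$ on which $f$ is injective. Its image is the desired $K$.
\end{proof}

The next fact can be found in the work of Hart and Kunen \cite{HK}.

\begin{lemma}[Curves through Cantor sets]\label{lem:arc}
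For every Cantor set $K\subset\R^n$ there are orthonormal coordinates and a $C^1$ map $h\colon\R\to\R^{n-1}$ whose graph contains uncountably many points of $K$.
\end{lemma}
\begin{proof}
Galvin's theorem \cite[Theorem 19.7]{Kec} states that if the unordered pairs from a Cantor set are divided into finitely many Borel classes, then some Cantor subset has all its pairs in one class. Classify pairs by the direction of their secant line. It follows that every Cantor set has a Cantor subset whose secants make arbitrarily small angles with each other.

We can therefore choose Cantor sets $K_s\subset K$, indexed by finite binary words, such that $K_{s0}$ and $K_{s1}$ are disjoint subsets of $K_s$, and such that both $\diam K_s$ and the angles between secants of $K_s$ are at most $2^{-|s|}$. Take the first axis parallel to a secant of $K_\emptyset$. The Cantor set $\bigcap_j\bigcup_{|s|=j}K_s$ is then the graph of a Lipschitz map $h$ over a perfect compact set $P\subset\R$. By construction, the quotient $(h(t)-h(t'))/(t-t')$ extends continuously to all of $P\times P$. Whitney's extension theorem extends $h$ to a $C^1$ map on $\R$.
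\end{proof}

\section{Main results}
From now on, $F\colon\R^n\to\R^m$ is locally Lipschitz and $D\colon\R^n\times\R^n\rightrightarrows\R^m$ is a candidate for its directional derivative.

\begin{assumption}\label{ass}
We require the following.
\begin{enumerate}
\item {\bf (Homogeneity)} The sets $D(x,u)$ are nonempty and bounded, with $D(x,0)=\{0\}$ and $D(x,tu)=tD(x,u)$ for $t>0$.
\item {\bf (Continuity and measurability)} Each map $D(x,\cdot)$ is $d_H$-continuous, and each function $\dist(v,D(\cdot,u))$ is Borel.
\item {\bf (Regularity)} At least one of the following holds:
\begin{enumerate}
\item[{\rm(a)}] $F$ is directionally differentiable;
\item[{\rm(b)}] $D$ is locally bounded and has closed graph.
\end{enumerate}
\end{enumerate}
\end{assumption}

The hypotheses of the main theorem of \cite{DD} imply Assumption~\ref{ass} with alternative (a). Alternative (a) also covers $D(x,u)=\{F'(x,u)\}$ for any directionally differentiable $F$. Alternative (b) covers $D(x,u)=J(x)u$ for any generalized Jacobian $J$, with no further restriction on $F$.

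For $x\neq y$, we measure the error of the derivative at $z$ on the increment from $x$ to $y$ by
$$e_z(x,y)=\frac{d_H\big(\{F(y)-F(x)\},\,D(z,y-x)\big)}{\|y-x\|}.$$
We call $D$ \emph{semismooth of type I at $x$ relative to a set $G$} if $e_y(x,y)\to0$ as $y\to x$ in $G\setminus\{x\}$. \emph{Type II} asks that $e_y(y,x)\to0$ instead. For $G=\R^n$ these are the two notions of \cite{DD}. They coincide when $D(x,u)=J(x)u$.

The \emph{chain rule} along $\gamma$ at time $t$ is the statement that $F\circ\gamma$ is differentiable at $t$ and
$$D(\gamma(t),\dot\gamma(t))=\{(F\circ\gamma)'(t)\}.$$
We call $D$ \emph{conservative} if the chain rule holds almost everywhere along each absolutely continuous curve $\gamma\colon[0,1]\to\R^n$.

\begin{condition}
We compare six properties.
\begin{enumerate}
\item\label{c1} {\bf (Generic semismoothness I)} Every nonempty closed set has a dense $G_\delta$ subset $G$ such that $D$ is semismooth of type I relative to $G$ at each point of $G$.
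\item\label{c2} {\bf (Generic semismoothness II)} The same holds with type II.
\item\label{c3} {\bf (Conservativity off countable sets)} Along each absolutely continuous curve $\gamma$, the chain rule holds at all but countably many of the times where $\dot\gamma$ exists.
\item\label{c4} {\bf (Tangential derivative)} Every $C^1$ manifold $M$ of dimension $k\geq1$ satisfies
\begin{equation}\label{eq:tan}
D(x,u)=\{F'(x,u)\}\qquad\forall u\in T_M(x)
\end{equation}
at all $x\in M$ outside a countably $(k-1)$-rectifiable set.
\item\label{c5} {\bf (Stratified derivative)} There is a rectifiable partition such that \eqref{eq:tan} holds at every point $x$ of every stratum $M$.
\item\label{c6} {\bf (Stratified subdifferential)} There is a rectifiable partition such that for every point $x$ of a stratum $M$ and every choice of $g_i\in\partial_CF_i(x)$,
$$D(x,u)\subset\{Au:\ A_i\in g_i+N_M(x)\text{ for each row }A_i\}\qquad\forall u\in\R^n.$$
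\end{enumerate}
\end{condition}

A few comments will place these conditions next to the classical ones.

\paragraph{Semismoothness.}
Semismoothness at every point implies condition~\ref{c1} or \ref{c2}, according to its type, with $G$ the whole closed set. Conditions~\ref{c1} and \ref{c2} are thus weaker than those of \cite{DD}.

\paragraph{Conservativity.}
Condition~\ref{c3} is stronger than conservativity. The implication $\ref{c1}\Rightarrow\ref{c3}$ therefore has both a weaker hypothesis and a stronger conclusion than the corresponding result of \cite{BLP}.

\paragraph{Tangential and stratified derivatives.}
For $M=\R^n$, condition~\ref{c4} gives an exceptional set of codimension one in place of the null set of \cite{GO}. Conditions~\ref{c5} and \ref{c6} have no exceptional points at all. They are the counterparts of the descriptions in \cite{DD,LT}.

\subsection{Equivalence of \ref{c1}--\ref{c6}}
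Call a set $S$ \emph{$\epsilon$-exact} if $e_z(x,y)\leq\epsilon$ for all $x,y,z\in S$ with $x\neq y$. We will show that the conditions above all describe the first case of the following alternative.

\begin{theorem}[Cover or obstruction]\label{thm:alt}
Under Assumption~\ref{ass}, one of the following holds.
\begin{enumerate}
\item[{\rm(C)}] For every $\epsilon>0$, countably many $\epsilon$-exact Borel sets cover $\R^n$.
\item[{\rm(O)}] There are $\delta>0$ and a Cantor set $K$ such that
$$\max\{e_z(x,y),\,e_{z'}(y,x)\}>\delta\qquad\text{for all }x,y,z,z'\in K\text{ with }x\neq y.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\rho(z,z')=\max_{\|u\|=1}d_H(D(z,u),D(z',u))$. Homogeneity gives
\begin{equation}\label{eq:rho}
|e_z(x,y)-e_{z'}(x,y)|\leq\rho(z,z').
\end{equation}
The pseudometric $\rho$ is separable, because the space of continuous maps from the sphere to the nonempty compact subsets of $\R^m$ is separable. Each function $\rho(\cdot,z')$ is Borel, being the supremum of $|\dist(v,D(\cdot,u))-\dist(v,D(z',u))|$ over countably many pairs $(u,v)$. Consequently $z\mapsto\cl D(z,\cdot)$ is a Borel map, and for each $\delta>0$ countably many Borel sets of $\rho$-diameter at most $\delta$ cover $\R^n$.

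Suppose (C) fails for $\epsilon=3\delta$. Then one of these sets, say $B$, is not covered by countably many $3\delta$-exact Borel sets. Fix $z_0\in B$ and let
$$R=\{(x,y)\in B\times B:\ x\neq y,\ \max\{e_{z_0}(x,y),e_{z_0}(y,x)\}>2\delta\}.$$
This set is symmetric, and it is relatively open because $e_{z_0}$ is continuous off the diagonal. By \eqref{eq:rho}, free sets are $3\delta$-exact. Theorem~\ref{thm:ogd} therefore yields a Cantor set $K\subset B$ all of whose pairs lie in $R$. Applying \eqref{eq:rho} again gives (O).
\end{proof}

The next two lemmas extract derivatives from the cover (C).

\begin{lemma}\label{lem:mv}
Suppose that alternative {\rm(b)} holds, and that for all $y,u$ we have $\frac{d}{ds}F(y+su)\in D(y+su,u)$ for a.e.\ $s$. If $D(x,u)=\{w\}$, then
$$\lim_{y\to x,\ t\searrow0}\frac{F(y+tu)-F(y)}{t}=w.$$
\end{lemma}
\begin{proof}
By (b), we have $d_H(\{w\},D(z,u))\to0$ as $z\to x$. The quotient is the average of $\frac{d}{ds}F(y+su)$ over $[0,t]$, so it tends to $w$.
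\end{proof}

\begin{lemma}\label{lem:param}
Suppose that Assumption~\ref{ass} and {\rm(C)} hold. Let $\varphi$ be any map from an open subset of $\R^k$ to $\R^n$, with $k\geq1$. Then there is a countably $(k-1)$-rectifiable set $Z$ such that, whenever $\varphi$ is differentiable at $a\notin Z$,
$$D(\varphi(a),u)=\{F'(\varphi(a),u)\}\qquad\text{for all $u$ in the range of }\nabla\varphi(a).$$
\end{lemma}
\begin{proof}
For each $j$, fix a countable cover of $\R^n$ by $1/j$-exact sets $S$. Let $Z$ be the union of the exceptional sets that Lemma~\ref{lem:cont} assigns to all the preimages $\varphi^{-1}(S)$. Let $\varphi$ be differentiable at $a\notin Z$, and put $x=\varphi(a)$ and $u=\nabla\varphi(a)h$. We may assume $u\neq0$.

Fix $j$ and a set $S\ni x$ from the $j$th cover. There are $t_l\searrow0$ and $h_l\to h$ with $y_l=\varphi(a+t_lh_l)\in S$. Then $u_l=(y_l-x)/t_l$ tends to $u$, and along a subsequence $(F(y_l)-F(x))/t_l$ tends to some $w_j$. Exactness gives
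$$d_H\Big(\Big\{\frac{F(y_l)-F(x)}{t_l}\Big\},\,D(x,u_l)\Big)\leq\frac{\|u_l\|}{j},\qquad\text{and hence}\qquad d_H(\{w_j\},D(x,u))\leq\frac{\|u\|}{j}.$$
Since $j$ is arbitrary, $D(x,u)$ is a singleton. Moreover, \emph{if $F'(x,u)$ exists}, then every $w_j$ equals it by \eqref{eq:had}, and so $D(x,u)=\{F'(x,u)\}$. This completes the proof under alternative (a).

Under alternative (b), apply what we have just proved to all parametrized lines. Since $F$ is differentiable almost everywhere along each line, the hypothesis of Lemma~\ref{lem:mv} holds. That lemma shows that $F'(x,u)$ exists whenever $D(x,u)$ is a singleton.
\end{proof}

We next construct the strata. They will be the level sets of the dimension of a canonical subspace $V(x)$, a device familiar from the study of singular sets of convex and regular functions; see \cite{Zaj}.

\begin{theorem}[Stratification]\label{thm:strat}
Suppose that Assumption~\ref{ass} and {\rm(C)} hold. Suppose also that either $D(x,u)=J(x)u$ for some map $J\colon\R^n\rightrightarrows\R^{m\times n}$, or $D(x,u)=\{F'(x,u)\}$. Then condition~\ref{c5} holds.
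\end{theorem}
\begin{proof}
We will produce functions $q_x(u)\geq0$, continuous in $u$ and Borel in $x$, with two properties:
\begin{enumerate}
\item[(i)] The set $V(x)=\{u:q_x(u)=0\}$ is a subspace on which $D(x,u)=\{F'(x,u)\}$.
\item[(ii)] For each $\delta>0$, there is a countable cover of $\R^n$ by sets $S$ such that $q_x\big(\frac{y-x}{\|y-x\|}\big)\leq5\delta$ for all distinct $x,y\in S$.
\end{enumerate}

Let us first check that this suffices. Put $M_k=\{x:\dim V(x)=k\}$ and $T_{M_k}(x)=V(x)$. For compact $Q$, the set $\{x:V(x)\cap Q\neq\emptyset\}=\{x:\min_Qq_x=0\}$ is Borel. Also, $\dim V(x)\geq k$ exactly when $V(x)$ meets each of some $k$ closed rational balls, all of whose transversals are linearly independent. Hence $M_k$ is Borel.

Given $\epsilon>0$, let $X_j$ be the set of $x$ such that every unit vector $u$ with $q_x(u)\leq5/j$ satisfies $\dist(u,V(x))\leq\epsilon$. By compactness of the sphere, the sets $X_j$ cover $\R^n$. Intersecting $M_k\cap X_j$ with the cover in (ii) for $\delta=1/j$ yields \eqref{eq:stratum}. Thus the sets $M_k$ form a rectifiable partition, and (i) gives condition~\ref{c5}.

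\smallskip
\noindent\emph{Construction when $D(x,u)=J(x)u$ and {\rm(b)} holds.} Let $q_x(u)=\diam J(x)u$. This is a seminorm, so $V(x)$ is a subspace. Lemma~\ref{lem:param}, applied to lines, verifies the hypothesis of Lemma~\ref{lem:mv}, which gives (i). A cover by $\delta$-exact sets gives (ii), even with $2\delta$.

\smallskip
\noindent\emph{Construction in the remaining cases.} Now $F$ is directionally differentiable. Define
$$\ell_x(u)=\sup_{w\in\R^n}\frac{\|F'(x,u+w)-F'(x,u)-F'(x,w)\|}{1+\|w\|}$$
and $q_x(u)=\ell_x(u)+d_H(\{F'(x,u)\},D(x,u))$. The function $\ell_x(u)$ is Lipschitz in $u$. It is Borel in $x$, since the supremum may be restricted to rational $w$.

The zero set $L$ of $\ell_x$ contains $0$ and is closed under sums and positive multiples. If $u\in L$, taking $w=-u$ gives $F'(x,-u)=-F'(x,u)$, and replacing $w$ by $w-u$ then gives $-u\in L$. So $L$ is a subspace on which $F'(x,\cdot)$ is linear. The set $V(x)$ is either $L$ or $\{u\in L:Au=F'(x,u)\ \forall A\in J(x)\}$, and (i) follows.

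To prove (ii), fix $\delta>0$. By \eqref{eq:bdiff}, each $x$ admits an integer $i\geq1$ such that $F'(x,\cdot)$ is $i$-Lipschitz and
\begin{equation}\label{eq:taylor}
\|F(x+h)-F(x)-F'(x,h)\|\leq\delta\|h\|\qquad\text{for }\|h\|\leq1/i.
\end{equation}
By (C) and separability, we can cover $\R^n$ by countably many $\delta$-exact sets $S$ with the following further properties. One integer $i$ serves all points of $S$; the maps $F'(x,\cdot)$ with $x\in S$ differ from each other by at most $\delta$ on the unit sphere; and $(1+2i/\delta)\diam S\leq1/i$.

Let $x$ and $y=x+tu$ lie in $S$, with $t>0$ and $\|u\|=1$. If $\|w\|\leq2i/\delta$, then \eqref{eq:taylor} applies to each of the three increments in
$$F(x+t(u+w))-F(x)=[F(x+tu)-F(x)]+[F(y+tw)-F(y)].$$
Dividing by $t$ and replacing $F'(y,w)$ by $F'(x,w)$, we obtain
$$\|F'(x,u+w)-F'(x,u)-F'(x,w)\|\leq\delta(1+\|w\|)+\delta+2\delta\|w\|\leq3\delta(1+\|w\|).$$
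If $\|w\|>2i/\delta$, the left side is at most $2i\leq\delta\|w\|$. Hence $\ell_x(u)\leq3\delta$. Finally, exactness and \eqref{eq:taylor} give $d_H(\{F'(x,u)\},D(x,u))\leq2\delta$. This proves (ii).
\end{proof}

The main theorem now follows by playing (C) against (O).

\begin{theorem}[Equivalence]\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[{\rm(A)}] Conditions \ref{c1}--\ref{c4} are equivalent, and it suffices to test condition~\ref{c3} on $C^1$ curves. Moreover, $\ref{c6}\Rightarrow\ref{c5}\Rightarrow\ref{c3}$.
\item[{\rm(B)}] If $D(x,u)=J(x)u$ for some set-valued map $J$, or if $D(x,u)=\{F'(x,u)\}$, then conditions \ref{c1}--\ref{c5} are equivalent.
\item[{\rm(J)}] If $D(x,u)=J(x)u$ for a generalized Jacobian $J$, then conditions \ref{c1}--\ref{c6} are equivalent. They hold if and only if every nonempty closed set $K$ contains a point at which $J$ is semismooth relative to $K$.
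\end{enumerate}
\end{theorem}
\begin{proof}
We show that (C) implies each of conditions \ref{c1}--\ref{c4}, and that (O) rules out each of them. By Theorem~\ref{thm:alt}, all four are then equivalent to (C).

\smallskip
\noindent\emph{Implications ${\rm(C)}\Rightarrow\ref{c1},\ref{c2}$:} Let $K$ be closed and nonempty. For each $j$, fix a countable cover by $1/j$-exact Borel sets. Borel subsets of $K$ have the Baire property, so there is a dense $G_\delta$ set $G\subset K$ on which all these sets have relatively open traces. Every point of $G$ then has, for each $j$, a $1/j$-exact neighborhood in $G$. This gives both types of semismoothness relative to $G$.

\smallskip
\noindent\emph{Implications ${\rm(C)}\Rightarrow\ref{c3},\ref{c4}$:} Condition~\ref{c3} follows from Lemma~\ref{lem:param} with $\varphi=\gamma$, together with Lemma~\ref{lem:corner}. For condition~\ref{c4}, cover $M$ by countably many Lipschitz $C^1$ parametrizations $\varphi$ and apply Lemma~\ref{lem:param} to each. The images $\varphi(Z)$ are countably $(k-1)$-rectifiable.

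\smallskip
\noindent\emph{{\rm(O)} rules out \ref{c1} and \ref{c2}:} Take $K$ and $\delta$ from (O), and suppose $G\subset K$ is as in condition~\ref{c1}. By Baire's theorem, $G$ is uncountable. Each $x\in G$ admits an integer $j$ such that $e_y(x,y)\leq\delta$ for all $y\in G$ with $0<\|y-x\|<1/j$. Uncountably many points share the same $j$, and two of them, $x$ and $y$, are less than $1/j$ apart. Then $e_y(x,y)\leq\delta$ and $e_x(y,x)\leq\delta$, contradicting (O). Under condition~\ref{c2}, the same argument gives $e_y(y,x)\leq\delta$ and $e_x(x,y)\leq\delta$, again a contradiction.

\smallskip
\noindent\emph{{\rm(O)} rules out \ref{c3} for $C^1$ curves, and rules out \ref{c4}:} Lemma~\ref{lem:arc} gives a $C^1$ curve $\gamma(t)=(t,h(t))$ for which the compact set $P=\gamma^{-1}(K)$ is uncountable. Under either condition, all but countably many $t\in P$ satisfy
\begin{equation}\label{eq:both}
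D(\gamma(t),\pm\dot\gamma(t))=\{\pm(F\circ\gamma)'(t)\}.
\end{equation}
Indeed, we may apply condition~\ref{c3} to $\gamma$ and to its reversal, or condition~\ref{c4} to the manifold $\gamma(\R)$ and then Lemma~\ref{lem:corner}. Choose such a $t$ that is not isolated in $P$. Put $x=\gamma(t)$ and $y=\gamma(s)$, and let $s\to t$ in $P\setminus\{t\}$. Since $\dot\gamma(t)\neq0$ and $D(x,\cdot)$ is continuous and homogeneous, \eqref{eq:both} shows that both $e_x(x,y)$ and $e_x(y,x)$ tend to zero. This contradicts (O).

\smallskip
\noindent\emph{Implications $\ref{c6}\Rightarrow\ref{c5}\Rightarrow\ref{c3}$:} For $u\in T_M(x)$, condition~\ref{c6} says that $D(x,u)=\{(\langle g_i,u\rangle)_{i=1}^m\}$ for every choice of the $g_i$. Each set $\langle\partial_CF_i(x),u\rangle$ is therefore a singleton, and \eqref{eq:clarke} yields \eqref{eq:tan}. The implication $\ref{c5}\Rightarrow\ref{c3}$ follows from Lemmas~\ref{lem:strata} and \ref{lem:corner}.

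\smallskip
This proves (A), and (B) follows from Theorem~\ref{thm:strat}. For the rest of the proof, let $J$ be a generalized Jacobian.

\smallskip
\noindent\emph{Implication $\ref{c5}\Rightarrow\ref{c6}$:} Since condition~\ref{c3} holds, Lemma~\ref{lem:mv} applies. Together with \eqref{eq:clarke}, it gives $\langle\partial_CF_i(x),u\rangle=\{F_i'(x,u)\}$ for $u\in T_M(x)$, and the inclusion in condition~\ref{c6} follows. For $u\notin T_M(x)$, the right side of that inclusion is all of $\R^m$.

\smallskip
\noindent\emph{The one-point criterion:} Suppose (C) holds. Given $K$, take $G$ as in the first step and fix $x\in G$. Then $e_x(x,y)\to0$ as $y\to x$ in $G$. By density of $G$ and continuity of $e_x$, the same is true as $y\to x$ in $K$. Since $J$ is locally bounded with closed graph,
$$e_y(x,y)\leq e_x(x,y)+\sup_{A\in J(y)}\dist(A,J(x))\to0\qquad\text{as $y\to x$ in $K$},$$
with matrices measured in the operator norm. Suppose instead that (O) holds. Here $e_z(x,y)=e_z(y,x)$, so $e_y(x,y)>\delta$ for all distinct points of the Cantor set $K$. As $K$ has no isolated points, it contains no point of relative semismoothness.
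\end{proof}

Condition~\ref{c3} is easy to verify, and the theorem converts it into geometric information. Recall that $f$ is \emph{Clarke regular} if $f'(x,u)=\max\langle\partial_Cf(x),u\rangle$ for all $x,u$.

\begin{corollary}[Automatic differentiation]\label{cor:ad}
Start from pairs $(f,\partial_Cf)$ with $f$ locally Lipschitz and Clarke regular, and from locally Lipschitz maps with everywhere semismooth generalized Jacobians. Let $(F,J)$ be obtained from these in finitely many steps, by stacking components and by forming compositions $\big(F_2\circ F_1,\ J_2(F_1(\cdot))J_1(\cdot)\big)$. Then conditions \ref{c1}--\ref{c6} hold. In particular, at every $x$ outside countably many Lipschitz hypersurfaces, $J(x)=\{\nabla F(x)\}$ and \eqref{eq:introsemi} holds.
\end{corollary}
\begin{proof}
Condition~\ref{c3} holds for regular functions by Lemma~\ref{lem:corner}, and for semismooth Jacobians by Theorem~\ref{thm:main}. Both operations produce generalized Jacobians, and stacking clearly preserves condition~\ref{c3}. For a composition, apply the condition first along $\gamma$ and then along the absolutely continuous curve $F_1\circ\gamma$. Thus all six conditions hold.

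By Lemma~\ref{lem:strata}, the strata of dimension below $n$ lie in countably many Lipschitz hypersurfaces. On the remaining strata, \eqref{eq:tan} and \eqref{eq:had} give $J(x)=\{\nabla F(x)\}$. Since $J$ is locally bounded with closed graph, \eqref{eq:introsemi} follows.
\end{proof}

\subsection{Semialgebraic derivatives}
We now check that our conditions reduce to the classical ones for semialgebraic $D$. The curve selection step below adapts the proof of \cite[Theorem 3.2]{DD}. We use standard semialgebraic geometry \cite{vdDM}, and the proof works in any o-minimal structure on the real field.

\begin{corollary}[Only the derivative need be semialgebraic]\label{cor:sa}
Let $F$ be locally Lipschitz and directionally differentiable. Let $D$ be semialgebraic, satisfy the homogeneity requirement of Assumption~\ref{ass}, and be $d_H$-Lipschitz in $u$, locally uniformly in $x$. Then conditions \ref{c1}--\ref{c5} and the following are all equivalent.
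\begin{enumerate}
\item[{\rm(S1)}] $D$ is semismooth of type I at every point, relative to $\R^n$.
\item[{\rm(S2)}] $D$ is semismooth of type II at every point, relative to $\R^n$.
\item[{\rm(S3)}] $D$ is conservative.
\item[{\rm(S4)}] Condition~\ref{c5} holds with strata that are semialgebraic $C^1$ manifolds.
\end{enumerate}
\end{corollary}
\begin{proof}
Assumption~\ref{ass} holds, so by Theorem~\ref{thm:main} each listed property implies (S3). Also, (S1) implies \ref{c1}--\ref{c4}, and (S4) implies \ref{c5}. It remains to deduce (S1), (S2), and (S4) from (S3).

Fix $x$ and $\sigma\in\{1,-1\}$, and consider the semialgebraic set
$$\Sigma=\{(t,u,v):\ t>0,\ \|u\|=1,\ v\in D(x+tu,\sigma u)\}.$$
We claim that $(0,u,v)\in\cl\Sigma$ implies $\sigma v=F'(x,u)$. Curve selection gives a semialgebraic curve $(t,u(t),v(t))\in\Sigma$ tending to $(0,u,v)$. Put $y(t)=x+tu(t)$ and $y(0)=x$. By the monotonicity theorem and l'H\^opital's rule, $y$ is $C^1$ for small $t>0$ and $\dot y(t)\to u$. Apply (S3) to $y$ if $\sigma=1$, and to its reversal if $\sigma=-1$. This gives $D(y(t),\sigma\dot y(t))=\{\sigma(F\circ y)'(t)\}$ for almost all small $t$. For these $t$, with $L$ the local Lipschitz constant of $D$ in $u$,
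$$\|(F\circ y)'(t)-\sigma v(t)\|\leq L\|\dot y(t)-u(t)\|\to0.$$
Integrating and using \eqref{eq:had} proves the claim.

For small $t$, the points of $\Sigma$ satisfy $\|v\|\leq L$. The claim, \eqref{eq:had}, and compactness now show that $t^{-1}(F(x+tu)-F(x))-\sigma v\to0$ uniformly over $\Sigma$ as $t\searrow0$. This is (S1) for $\sigma=1$ and (S2) for $\sigma=-1$. The claim also identifies $\{F'(x,u)\}$ as the limit of $D(x+tu,u)$ as $t\searrow0$. Hence the map $F'(\cdot,\cdot)$ is semialgebraic.

Finally, we show by induction on dimension that every semialgebraic set splits into finitely many semialgebraic $C^1$ manifolds satisfying \eqref{eq:tan} throughout. It suffices to treat a semialgebraic $C^1$ manifold $M$ of dimension $k\geq1$. The set $Z\subset M$ where \eqref{eq:tan} fails is semialgebraic, so condition~\ref{c4} forces $\dim Z<k$. Keep $M\setminus\cl Z$ and apply the induction hypothesis to $M\cap\cl Z$. This proves (S4).
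\end{proof}

When $F$ is semialgebraic as well, the fifth condition of \cite{DD} is the dual form of (S4), obtained there from the projection formula of \cite{BDLS}. The main theorem of \cite{DD} is thus a special case.

\subsection{Conservative derivatives are limits of semismooth ones}
We return to arbitrary $F$ and consider the almost-everywhere chain rule. Call $A\colon\R^n\to\R^{m\times n}$ a \emph{semismooth limit} for $F$ if there are locally Lipschitz maps $F_k$, with single-valued and everywhere semismooth derivatives $A_k$, such that the $A_k$ are uniformly bounded on bounded sets and
$$F_k(x)\to F(x),\qquad A_k(x)\to A(x)\qquad\text{for every }x\in\R^n.$$
If the $F_k$ can be taken polynomial with $A_k=\nabla F_k$, call $A$ a \emph{polynomial limit}. Recall that a map is \emph{Baire-one} if it is a pointwise limit of continuous maps. We use two known theorems.

\begin{itemize}
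\item \emph{Smirnov's decomposition} (\cite[Theorem A]{Smi}; see also \cite{RW}). Let $\mu$ be a finite $\R^n$-valued measure on a closed ball $Q$ with $\int\langle\nabla\phi,d\mu\rangle=0$ for all $\phi\in C^1(\R^n)$. Then there is a finite positive Borel measure $\eta$ on the $1$-Lipschitz curves $[0,1]\to Q$ such that, for all continuous $g$,
\begin{equation}\label{eq:smirnov}
\int\langle g,d\mu\rangle=\int\!\!\int_0^1\langle g(\gamma(t)),\dot\gamma(t)\rangle\,dt\,d\eta(\gamma).
\end{equation}
\item \emph{The Kuratowski--Ryll-Nardzewski theorem} \cite{KRN}. Let $\Phi\colon\R^n\rightrightarrows\R^d$ have nonempty closed values, and suppose $\{x:\Phi(x)\cap U\neq\emptyset\}$ is $F_\sigma$ for each open $U$. Then $\Phi$ has a Baire-one selection.
\end{itemize}

The proof below combines the first of these with a convexity argument familiar from Banach space theory \cite{OR}. Smirnov's theorem was used earlier in the differentiability theory of Lipschitz functions, for instance in \cite{AM}.

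\begin{theorem}[Conservativity as a limit property]\label{thm:limit}
Let $F$ be locally Lipschitz.
\begin{enumerate}
\item A locally bounded Baire-one map $A\colon\R^n\to\R^{m\times n}$ is conservative for $F$ if and only if it is a semismooth limit, and if and only if it is a polynomial limit.
\item A generalized Jacobian $J$ is conservative for $F$ if and only if there are semismooth limits $A^1,A^2,\dots$ for $F$ with $J(x)=\cl\{A^1(x),A^2(x),\dots\}$ for all $x$. These may be taken to be polynomial limits.
\end{enumerate}
\end{theorem}
\begin{proof}
Polynomial limits are clearly semismooth limits.

\smallskip
\noindent\emph{Semismooth limits are conservative:} Closing the graph of $A_k$ produces a generalized Jacobian, which is still semismooth because $F_k$ is continuous. By Theorem~\ref{thm:main}, $A_k$ is conservative for $F_k$. Thus every absolutely continuous curve satisfies
$$F_k(\gamma(t))-F_k(\gamma(0))=\int_0^tA_k(\gamma(s))\dot\gamma(s)\,ds.$$
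Pass to the limit by dominated convergence and differentiate in $t$.

\smallskip
\noindent\emph{Conservative Baire-one maps are polynomial limits:} Working row by row, we may assume $m=1$. Choose a continuous function $b\geq\|A\|$ and continuous fields $g_j\to A$. After projecting $g_j(x)$ onto the ball of radius $b(x)$, we have $\|g_j\|\leq b$.

Fix $k$, let $Q$ be the closed ball of radius $k$ about the origin, and let $X\subset C(Q;\R^n)$ be the closure of the gradients of polynomials. Let $\mu$ be a measure annihilating $X$. Polynomials approximate $C^1$ functions in the $C^1$ norm on $Q$, so $\mu$ has a representation \eqref{eq:smirnov}. Dominated convergence and conservativity give
$$\lim_{j\to\infty}\int\langle g_j,d\mu\rangle=\int\big[F(\gamma(1))-F(\gamma(0))\big]\,d\eta(\gamma).$$
By \eqref{eq:smirnov}, the right side vanishes when $F$ is replaced by a polynomial. By uniform approximation on $Q$, it vanishes for $F$ too.

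Hence $g_j\to0$ weakly in the quotient space $C(Q;\R^n)/X$. Mazur's lemma yields a convex combination $h_k$ of $\{g_j:j\geq k\}$ and a polynomial $F_k$ with $\|\nabla F_k-h_k\|\leq1/k$ on $Q$. Since $\|h_k\|\leq b$ and $h_k\to A$ pointwise, the gradients $\nabla F_k$ are uniformly bounded on bounded sets and converge pointwise to $A$. Normalize so that $F_k(0)=F(0)$. Integrating along segments from the origin and using conservativity gives $F_k\to F$. This proves the first assertion.

\smallskip
\noindent\emph{Generalized Jacobians:} If $J(x)=\cl\{A^i(x)\}_i$ with each $A^i$ conservative, then $J$ is conservative, since a countable union of null sets is null.

Conversely, let $J$ be conservative, and list the closed rational balls $B_i\subset\R^{m\times n}$. Define $\Phi_i(x)=J(x)\cap B_i$ on the closed set where this intersection is nonempty, and $\Phi_i(x)=J(x)$ elsewhere. The graph of $\Phi_i$ is $\sigma$-compact, so the selection theorem provides a Baire-one selection $A^i$. The points $A^i(x)$ are dense in $J(x)$. Each $A^i$ is conservative and locally bounded, and is therefore a polynomial limit.
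\end{proof}

\subsection{Sharpness}\label{sec:sharp}
Three examples explain why Theorem~\ref{thm:main} takes the form it does.

\paragraph{The exceptional sets.}
Let $K\subset\R$ be a compact null set. Put $F=0$, with $J=[-1,1]$ on $K$ and $J=\{0\}$ elsewhere; related examples appear in \cite{BLP,Tra}. Then $J$ is conservative, because $\dot\gamma=0$ almost everywhere on $\gamma^{-1}(K)$. If $K$ is a Cantor set, condition~\ref{c3} fails, so ``countable'' cannot be relaxed to ``null.'' If $K$ is countably infinite, condition~\ref{c5} holds with strata $K$ and $\R\setminus K$, yet $J$ is not semismooth at the accumulation points of $K$. So generic semismoothness cannot be strengthened to semismoothness everywhere.

The second case also shows that, for generalized Jacobians, the literal statement of \cite{DD} cannot be extended by enlarging the structure. Suppose an expansion of the real field defines an open subset of $\R$ with infinitely many components. We may assume this set is bounded. The lengths of its components, together with $0$, then form a definable, countably infinite, compact set $K$. If no such open set is definable, then all closed definable sets belong to an o-minimal structure, by a theorem of Miller and Speissegger \cite{MS}.

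\paragraph{The strata.}
Let $f\colon\R\to\R$ be convex and nondifferentiable at every rational. Its subdifferential is semismooth \cite{Mif}. Any countable partition of $\R$ into manifolds has a member containing an interval, and \eqref{eq:tan} fails at the rationals in that interval. Thus strata cannot be replaced by $C^1$ manifolds, even countably many.

\paragraph{The form of $D$.}
Some restriction on $D$ is needed for condition~\ref{c5}. Let $\Gamma\subset\R^2$ be the graph of a $1$-Lipschitz function whose derivative takes both values $\pm1$ in every interval. Put $F=0$, and let $D(x,u)=\{\max(|u_2|-|u_1|,0)\}$ for $x\in\Gamma$ and $D(x,u)=\{0\}$ otherwise. Assumption~\ref{ass} holds, and $D$ is everywhere semismooth of both types.

Condition~\ref{c5} would confine $\Gamma$ to strata of dimension at most one. By Lemma~\ref{lem:strata} and Baire's theorem, a subarc of $\Gamma$ would then lie in a $\frac1{10}$-Lipschitz graph over some line. This is impossible, since every subarc has two nearly perpendicular secants.

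\end{document}
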